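# The price of tuning in confidence intervals for the population lasso

Claude

*Autonomous unpublished manuscript*

**Summary.** Confidence intervals for the population lasso are derived for a fixed penalty, although the penalty is usually chosen from the data. We find the worst-case cost of that choice. For Gaussian designs with condition number at most $\kappa$, consider the Wald intervals for one coefficient at all penalties where the optimality conditions hold with margin $\eta$. The smallest critical value that makes them simultaneously valid is, to first order,
$$
\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\left\{\frac{2\log(1/\eta)}{s_\kappa}\right\}^{1/2},\qquad s_\kappa=1+\frac2\pi\arctan\frac1{\sqrt\kappa}.
$$
The number $s_\kappa$ is the exact dimension-free Sobolev smoothness of the lasso path. In consequence, a path contains at most $\eta^{-1/s_\kappa+o(1)}$ models of margin $\eta$, however many predictors there are, and this exponent is attained.

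*Keywords*: Fractional Sobolev space; Normal map; Post-selection inference; Random design; Regularization path; Simultaneous confidence intervals

## 1. Introduction

A lasso analysis selects twice. The penalty selects the variables, and the analyst selects the penalty. Lu *et al.* (2017) dealt with the first selection by taking as their target the population lasso parameter $\tilde\beta(\lambda)$, the slope vector that solves
$$
\min_{\beta_0,\beta}\;E(Y-\beta_0-X^T\beta)^2+\lambda\|\beta\|_1,\qquad X\in\mathbb R^p. \tag{1}
$$
Their theory fixes $\lambda$ and leaves its choice to cross-validation or a similar criterion. We ask how much their intervals must be widened if the analyst may inspect the data before choosing $\lambda$.

Earlier work that bears on this question is of three kinds.

(a) *Simultaneous inference over all submodels* protects against every selection rule, but may need a critical value of order $\sqrt p$ (Berk *et al.*, 2013). Bachoc *et al.* (2018) related this value to the conditioning of the design. These results do not use the fact that the lasso offers only a one-parameter family of models.

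(b) *Results for particular rules or designs* include conditioning on cross-validation (Loftus, 2015) and limit theory that is uniform in $\lambda$ for independent Gaussian predictors (Miolane and Montanari, 2021). Their targets differ from that in problem (1).

(c) *Bounds on the complexity of the path* limit the number of models that the analyst can see. The path can have $(3^p+1)/2$ segments for a badly conditioned design (Mairal and Yu, 2012), but has polynomially many after a random perturbation (Li and Singer, 2018). The objective can be followed to accuracy $\eta^2$ with $O(1/\eta)$ segments (Mairal and Yu, 2012; Giesen *et al.*, 2012). For a well-conditioned design this gives accuracy $\eta$ in the coefficients, the rate for an arbitrary Lipschitz curve.

Our first contribution is to show that the lasso path is smoother than such a curve, and to find by how much. The order $1/\eta$ in (c) improves to $\eta^{-1/s_\kappa+o(1)}$, uniformly in $p$, and no further. As $\kappa$ increases from 1 to infinity, the exponent $1/s_\kappa$ increases from $2/3$ to 1. The extremal examples have $O\{\log(1/\eta)\}$ predictors, so they also give exponentially long paths for designs that are arbitrarily close to orthogonal.

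Our second contribution is the first-order critical value for inference after tuning. It depends on $p$ neither through $\sqrt p$ nor through $\log p$, but it diverges for every $\kappa>1$. Intervals with a fixed normal quantile can therefore have coverage tending to zero.

Several ideas come from elsewhere. The map $f\mapsto|f|$ is known to be bounded on the Sobolev space $H^s$ for $s<3/2$ (Bourdaud and Meyer, 1991; see also Musina and Nazarov, 2019). We need the best constant, and we need it for soft thresholding, which has two kinks. For functions supported on opposite half-lines, the constant describes the classical angle between past and future (Helson and Szegő, 1960). Gaining regularity from a contraction goes back to Meyers (1963), and a similar arctangent appears in the Hölder exponent of Piccinini and Spagnolo (1972) for elliptic equations. Our examples use the absolute value form of a complementarity problem (Murty, 1988) and compose oscillating maps as in Telgarsky (2016).

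Section 2 reformulates the problem. Section 3 studies the path and Section 4 treats inference. Section 5 evaluates the constants, and Section 6 discusses limitations. Proofs are in the appendices.

We write $\|\cdot\|$ for Euclidean, operator and $L^2$ norms. The operations $|z|$, $z^+$ and $z^-$ act coordinatewise. Piecewise linear functions are continuous and have finitely many pieces. Throughout, $\kappa>1$ is fixed and
$$
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

## 2. Problem transformations

### 2.1. The margin of a penalty

Let $\Sigma=\operatorname{cov}(X)$ and $\theta=\operatorname{cov}(X,Y)$.

*Assumption 1.* The eigenvalues of $\Sigma$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$, and $\theta^T\Sigma^{-1}\theta\le1$.

With $r(\lambda)=\theta-\Sigma\tilde\beta(\lambda)$, the optimality condition for problem (1) is $r(\lambda)\in(\lambda/2)\,\partial\|\tilde\beta(\lambda)\|_1$. Define the *margin*
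$$
\mu(\lambda)=\min\Big[\lambda,\ \min_j\big\{|\tilde\beta_j(\lambda)|+\lambda/2-|r_j(\lambda)|\big\}\Big]. \tag{2}
$$
The expression in braces is the size of the coefficient for an active variable and the slack in the optimality condition for an inactive one. Replacing $\Sigma$ and $\theta$ by the sample covariances of $N$ independent observations, with divisor $N$, gives the lasso estimator $\hat\beta(\lambda)$ and the quantities $\hat r(\lambda)$ and $\hat\mu(\lambda)$.

The margin is the quantity that the procedure of Lu *et al.* (2017) examines. Their normal map solution $z_N$ has a coordinate pair $(\hat\beta_j+2\hat r_j,\ |\hat\beta_j|-\lambda)$ for each predictor, and the cells of the normal manifold are cut out by the two diagonals in each of these planes. The distance from $z_N$ to the boundary of its cell is thus $\sqrt2\,\hat\mu(\lambda)$. When this exceeds their threshold $1/g(N)$, they use the normal approximation of their linear case, case I.

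### 2.2. The absolute value formulation

For $y\in\mathbb R^p$, consider the variational inequality
$$
\Sigma u+v=y,\qquad v\in\partial\|u\|_1. \tag{3}
$$
Its unique solution $(u,v)$ is piecewise linear in $y$ and vanishes at $y=0$. At $y=2\theta/\lambda$ it equals $(2/\lambda)(\tilde\beta(\lambda),r(\lambda))$. The equation in (3) can be written as
$$
u+v=W(u-v)+(I+W)y,\qquad W=(I-\Sigma)(I+\Sigma)^{-1}, \tag{4}
$$
and the eigenvalue condition in assumption 1 says exactly that $\|W\|\le q$.

If $u\ge0$, then $z=u+v-\mathbf1$ satisfies $|z|=u-v+\mathbf1$. As $y$ moves along a line with parameter $x$, equation (4) then takes the form
$$
z=b+xw+A|z|. \tag{5}
$$
For any $A$ with $\|A\|<1$, symmetric or not, equation (5) has a unique solution $z(x)$, which is Lipschitz in $x$.

## 3. The population lasso path

### 3.1. Smoothness

For $0<\sigma<1/2$, let
$$
\langle g,h\rangle_\sigma=\frac1{2\pi}\int|\omega|^{2\sigma}\,\hat g(\omega)\overline{\hat h(\omega)}\,d\omega,
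$$
where hats denote Fourier transforms, and let $\|\cdot\|_\sigma$ be the associated norm. For vector-valued functions we sum over coordinates. Compactly supported step functions have finite norm.

A coefficient and its subgradient never move at the same time, so their derivatives are orthogonal in $L^2$. The following lemma shows how much of this orthogonality remains in the stronger norm.

**Lemma 1.** Let $u,v:\mathbb R\to\mathbb R$ be piecewise linear and compactly supported, with $|v|\le1$ and $v=\operatorname{sgn}(u)$ wherever $u\ne0$. Then
$$
-\langle u',v'\rangle_\sigma\le\sin(\pi\sigma)\,\|u'\|_\sigma\|v'\|_\sigma .
$$

The bound does not depend on how often the variable enters, leaves or changes sign. Together with equation (4), it shows that the solution map preserves fractional smoothness.

**Theorem 1.** Suppose that assumption 1 holds and $0<\sigma<s_\kappa-1$. Let $y:\mathbb R\to\mathbb R^p$ be piecewise linear and compactly supported, and let $(u(x),v(x))$ solve problem (3) with right-hand side $y(x)$. Then
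$$
\|u'\|_\sigma+\|v'\|_\sigma\le C\|y'\|_\sigma,
$$
where $C$ depends only on $\kappa$ and $\sigma$.

### 3.2. The number of distinguishable models

Let $M(\eta)$ be the number of distinct sign vectors of $\tilde\beta(\lambda)$ among penalties with $\mu(\lambda)\ge\eta$.

**Theorem 2.**

(a) For $0<s<s_\kappa$ there is a constant $C=C(\kappa,s)$ such that, under assumption 1, $M(\eta)\le C\eta^{-1/s}$ for all $p$ and all $0<\eta\le1$.

(b) For $s>s_\kappa$ and all sufficiently small $\eta$, there is a problem that satisfies assumption 1 and has $p\le C(\kappa,s)\log(1/\eta)$ and $M(\eta)\ge\tfrac12\eta^{-1/s}$.

Part (b) shows that neither the constant in lemma 1 nor the threshold in theorem 1 can be improved. The same exponent governs approximation of the path.

**Corollary 1.** Under assumption 1, let $0<s<s_\kappa$, $0<\eta\le1$ and $\lambda_0>0$. There is a grid of at most $C(\kappa,s)\eta^{-1/s}$ points from which linear interpolation recovers $\tilde\beta$ on $[\lambda_0,2\lambda_0]$ with Euclidean error at most $\eta$. This statement is false for every $s>s_\kappa$.

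The examples start from a travelling wave with a singularity of the form $\operatorname{sgn}(t)|t|^\alpha$. Such a wave solves equation (5) when $A$ is $\cot(\pi\alpha/2)$ times a Hilbert transform, and $\cot(\pi\alpha/2)=q$ precisely when $\alpha+1/2=s_\kappa$. The next lemma converts the wave into a rapid scalar oscillation.

**Lemma 2.** Let $1/2<\alpha<1$ and $\cot(\pi\alpha/2)<q_1<1$. There is a constant $C$ with the following property. For every integer $m\ge1$ there are a finite dimensional equation (5) and a vector $\ell$ such that
$$
\|A\|\le q_1,\qquad\|w\|\le C,\qquad\|\ell\|\le Cm^{\alpha+1/2},
$$
$$
\big|\,\ell^T|z(x)|-|\sin(\pi mx)|\,\big|\le1/10\qquad(0\le x\le1),
$$
and each coordinate of $z(\cdot)$ has finitely many zeros.

## 4. Inference after tuning

*Assumption 2.* The vector $(X,Y)$ is normal and $\operatorname{var}(Y\mid X)=1$.

We consider the first coefficient. Let $\hat S$ be the support of $\hat\beta(\lambda)$ and let $\hat\varepsilon_i$ be the lasso residuals. If $1\in\hat S$, put $\hat h=\hat\Sigma_{\hat S\hat S}^{-1}e_1$, extended by zeros, and let $N\,\widehat{\mathrm{se}}(\lambda)^2$ be the sample variance of $\hat h^T(x_i-\bar x)\hat\varepsilon_i$. This is the sandwich variance of Lu *et al.* (2017) in case I. If $1\notin\hat S$, put $\widehat{\mathrm{se}}(\lambda)=0$, which gives their singleton interval $\{0\}$.

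For a threshold $\eta_N$ and a critical value $K$, define
$$
\pi_N(K)=\inf P\Big\{|\hat\beta_1(\lambda)-\tilde\beta_1(\lambda)|\le K\,\widehat{\mathrm{se}}(\lambda)\ \text{ for all $\lambda$ with }\hat\mu(\lambda)\ge\eta_N\Big\}.
$$
The infimum is over all distributions in dimension $p=p_N$ that satisfy assumptions 1 and 2. However $\lambda$ is chosen, the probability of reporting a case I interval that misses its target is at most $1-\pi_N(K)$.

**Theorem 3.** Suppose that $\eta_N\to0$, $p=o(N^{1/2})$, $p=o(N\eta_N^2)$ and $p/\log(1/\eta_N)\to\infty$. Put
$$
K_N=q\,\{2\log(1/\eta_N)/s_\kappa\}^{1/2}.
$$
Then, for every $\epsilon\in(0,1)$,
$$
\pi_N\{(1+\epsilon)K_N\}\to1,\qquad\pi_N\{(1-\epsilon)K_N\}\to0.
$$

The square root in $K_N$ is a Bonferroni correction for the models counted in theorem 2. The factor $q$ arises because the statistics for different models share a low dimensional component. Only the remainder, whose standard deviation is at most $q$, contributes to the leading term. The lower bound shows that a single design can be extremal in both respects.

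## 5. Numerical examples

If $\eta_N=N^{-1/2+o(1)}$, so that the threshold is close to the sampling error, then $K_N\sim(q/\sqrt{s_\kappa})\sqrt{\log N}$. Table 1 gives this constant. The values 3, 9 and 361 bound the condition numbers of the three simulation designs in Lu *et al.* (2017).

**Table 1.** Constants in theorems 2 and 3

| $\kappa$ | $q$ | $s_\kappa$ | $1/s_\kappa$ | $q/\sqrt{s_\kappa}$ |
|---|---|---|---|---|
| $\downarrow1$ | 0 | 1.500 | 0.667 | 0 |
| 3 | 0.268 | 1.333 | 0.750 | 0.232 |
| 9 | 0.500 | 1.205 | 0.830 | 0.456 |
| 361 | 0.900 | 1.033 | 0.968 | 0.885 |
| $\uparrow\infty$ | 1 | 1 | 1 | 1 |

For large $\kappa$, the squared critical value is close to $\log N$, the threshold of the Bayesian information criterion.

## 6. Discussion

Tuning a single penalty has an unbounded worst-case cost, whose leading term is determined by the condition number and the margin. Theorem 3 gives only that term. The bounded terms matter at moderate sample sizes, so $K_N$ is not a ready-made small sample quantile. The lower bound uses an adversarial rule and does not show that cross-validation incurs the full cost.

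The theorem also leaves aside penalties near a change of model, where the pointwise approximation is itself non-normal. Normality and the restrictions on $p$ are needed only for theorem 3. The results of Section 3 are deterministic and apply equally to sample paths that satisfy assumption 1.

## Appendix A: Upper bounds for the path

### A.1. Proof of lemma 1

For compactly supported step functions define
$$
[f_1,f_2]=k\int\!\!\int_0^\infty f_1(x)\{f_2(x)-f_2(x-t)\}\,t^{-1-2\sigma}\,dt\,dx,\qquad k=\frac{2\sigma}{\Gamma(1-2\sigma)}.
$$
The integral converges absolutely. Since $k\int_0^\infty(1-e^{-i\omega t})t^{-1-2\sigma}dt=(i\omega)^{2\sigma}$, Plancherel's theorem gives
$$
[f_1,f_2]=\langle f_1,Jf_2\rangle_\sigma,
$$
where $J$ is the unitary Fourier multiplier $\exp\{i\pi\sigma\operatorname{sgn}(\omega)\}$. With $c=\cos(\pi\sigma)>0$, we have $J^2=2cJ-I$.

Put $g=u'$ and $h=v'$. Split $g=g_1+g_2$, where $g_1=g\,1\{ug>0\}$ and $g_2=g\,1\{ug<0\}$. We claim that
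$$
[g_2,h]\ge0,\qquad[h,g_1]\ge0,\qquad[g_2,g_1]\ge0. \tag{6}
$$

If $u(x)\ne0$, then $v$ is constant near $x$. Integration by parts gives
$$
\int_0^\infty\{h(x)-h(x-t)\}t^{-1-2\sigma}dt=-(1+2\sigma)\int_0^\infty\{v(x)-v(x-t)\}t^{-2-2\sigma}dt .
$$
Because $v(x)=\operatorname{sgn}u(x)$ and $|v|\le1$, this is zero or has the sign opposite to $u(x)$. The same holds for $g_2(x)$, which proves the first inequality. The second follows by applying the first to $u(-x)$ and $v(-x)$.

For the third, $g_1g_2=0$ implies
$$
[g_2,g_1]=k\iint_{y<x}g_1(y)\{-g_2(x)\}(x-y)^{-1-2\sigma}\,dy\,dx .
$$
The kernel is a positive mixture of the kernels $e^{-t(x-y)}$, $t>0$, so it suffices to treat each of these.

For every positive level, the set where $|u|$ exceeds that level is a finite union of intervals $I=(a_I,b_I)$. On each of them $u$ has a constant sign $\epsilon_I$. Let $\nu$ be the finite measure that counts these intervals and integrates over the level. A change of variables on each linear piece gives
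$$
\int g_1F=\int\epsilon_IF(a_I)\,d\nu(I),\qquad-\int g_2F=\int\epsilon_IF(b_I)\,d\nu(I).
$$
Twice the integral in question is therefore
$$
\iint\epsilon_I\epsilon_{I'}\Big[e^{-t(b_{I'}-a_I)}1\{a_I<b_{I'}\}+e^{-t(b_I-a_{I'})}1\{a_{I'}<b_I\}\Big]\,d\nu(I)\,d\nu(I').
$$
Let $x_I$ be the midpoint of $I$. One of the two terms in brackets always equals
$$
e^{-t|I|/2}\,e^{-t|I'|/2}\,e^{-t|x_I-x_{I'}|},
$$
which is a positive semidefinite kernel. The other term is non-negative and vanishes unless the intervals overlap, in which case $\epsilon_I\epsilon_{I'}=1$. This proves (6).

Now let $f=g-c(Jg_1+J^*g_2)$. The first two inequalities in (6) give $\langle f,h\rangle_\sigma\le\langle g,h\rangle_\sigma$. Since $1-ce^{\pm i\pi\sigma}=\mp i\sin(\pi\sigma)e^{\pm i\pi\sigma}$,
$$
\|f\|_\sigma^2=\sin^2(\pi\sigma)\,\|Jg_1-J^*g_2\|_\sigma^2=\sin^2(\pi\sigma)\big(\|g\|_\sigma^2-4c[g_2,g_1]\big)\le\sin^2(\pi\sigma)\|g\|_\sigma^2 .
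$$
The lemma follows from $-\langle g,h\rangle_\sigma\le\|f\|_\sigma\|h\|_\sigma$. ∎

### A.2. Proof of theorem 1

The functions $u$ and $v$ are piecewise linear and compactly supported, so all the norms below are finite. Put $\rho=\sin(\pi\sigma)$ and $Q=\|u'\|_\sigma^2+\|v'\|_\sigma^2$. Summing lemma 1 over coordinates gives
$$
\|u'+v'\|_\sigma^2\ge(1-\rho)Q,\qquad\|u'-v'\|_\sigma^2\le(1+\rho)Q .
$$
Differentiating equation (4), we obtain
$$
\{(1-\rho)^{1/2}-q(1+\rho)^{1/2}\}\,Q^{1/2}\le(1+q)\|y'\|_\sigma .
$$
The factor in braces is positive because
$$
\rho<\sin\{\pi(s_\kappa-1)\}=\frac{2\sqrt\kappa}{1+\kappa}=\frac{1-q^2}{1+q^2}.\qquad∎
$$

### A.3. Proofs of theorem 2, part (a), and corollary 1

Choose $\sigma>0$ with $s<1+\sigma<s_\kappa$. Apply theorem 1 to $y(x)=2(1-|1-x|)^+\theta/\lambda_0$ and write $F=(u,v)$. Then $\|F'\|_\sigma\le C/\lambda_0$. For $1/2\le x\le1$, $F(x)$ is the rescaled lasso solution at $\lambda=\lambda_0/x$.

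Suppose that somewhere on an interval $I$ the function $F$ is at distance at least $\delta$ from its chord over $I$. If $\bar F'$ is the mean of $F'$ on $I$, then
$$
\delta^2\le|I|\int_I\|F'-\bar F'\|^2=\frac12\iint_{I\times I}\|F'(x)-F'(t)\|^2\,dx\,dt .
$$
Recall that $\|F'\|_\sigma^2$ is a constant multiple of $\iint\|F'(x)-F'(t)\|^2|x-t|^{-1-2\sigma}dx\,dt$. If there are $n$ such intervals in $[1/2,1]$ with disjoint interiors, Jensen's inequality gives
$$
C\lambda_0^{-2}\ge\delta^2\sum_I|I|^{-1-2\sigma}\ge\delta^2n^{2+2\sigma}.
$$
Hence
$$
n\le C(\lambda_0\delta)^{-1/(1+\sigma)}. \tag{7}
$$

Let $\lambda_0\ge\eta$ and $\delta=\eta/\lambda_0\le1$. Take $x_1,x_2\in[1/2,1]$ with margins at least $\eta$ and different sign vectors. By symmetry we may assume that $u_j(x_1)>0\ge u_j(x_2)$ for some $j$. Follow $G=u_j+1-v_j$ from $x_1$ towards $x_2$.

Initially $G\ge\delta$, and $G=0$ at the first zero of $u_j$. It later reaches $\delta$ again. Indeed, if $u_j(x_2)=0$ then $G(x_2)\ge\delta$, and otherwise $v_j$ passes through zero, where $G=1$. Thus $F$ is at distance at least $\delta/\sqrt2$ from its chord over some interval between $x_1$ and $x_2$.

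By (7), the range $[\lambda_0,2\lambda_0]$ contributes at most $C\eta^{-1/(1+\sigma)}$ sign vectors. Penalties below $\eta$ are excluded by (2), and $\tilde\beta(\lambda)=0$ for $\lambda\ge2\|\theta\|$. Only $O\{\log(2/\eta)\}$ such ranges are needed, which proves part (a).

For corollary 1, take $\delta=\eta/\lambda_0$. Partition $[1/2,1]$ from left to right, ending each interval when the distance from $F$ to its chord first reaches $\delta$. Inequality (7) bounds the number of intervals. Multiplication by $\lambda/2$ turns affine functions of $x$ into affine functions of $\lambda$, and the resulting error is at most $\eta$.

Conversely, suppose that $\tilde\beta$ is within $\eta/C$ of an affine function on an interval, where $C$ is large. Then $r=\theta-\Sigma\tilde\beta$ is also nearly affine, and the argument with $G$ shows that the interval contains at most one sign vector of margin $\eta$. The sign vectors constructed in Appendix B.2 all occur in one range $[\lambda_0,2\lambda_0]$, so the exponent cannot be improved. ∎

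## Appendix B: Extremal designs

### B.1. Proof of lemma 2

We first construct equation (5) in a direct sum of three $L^2$ spaces. Put $q_0=\cot(\pi\alpha/2)$. For $0<t<1$,
$$
\Phi(t)=(1-e^{2\pi it})^\alpha=(2\sin\pi t)^\alpha e^{i\pi\alpha(t-1/2)}=1-\sum_{k\ge1}a_ke^{2\pi ikt},
$$
where $a_k$ is positive, decreasing and of exact order $k^{-1-\alpha}$. Extend $\Phi$ periodically, and let $f=-\operatorname{Im}\Phi$ and $\varrho=\operatorname{Re}\Phi-q_0|f|$. Direct calculation gives
$$
\varrho(t)=\frac{(2\sin\pi|t|)^\alpha\sin(\pi\alpha|t|)}{\sin(\pi\alpha/2)},\qquad|t|\le\tfrac12 .
$$
Its derivative has bounded variation, so its Fourier coefficients are $O(k^{-2})$. The periodic Hilbert transform $\mathcal H$ has norm 1 and maps $\operatorname{Re}\Phi$ to $\operatorname{Im}\Phi$. Hence
$$
f=-\mathcal H\varrho-q_0\mathcal H|f|. \tag{8}
$$

The function $B(t)=t^2-|t|+1/6$, $|t|\le1$, has period 1 and Fourier coefficients $1/(2\pi^2k^2)$ for $k\ne0$. There is therefore a bounded Fourier multiplier $T$ on $L^2[0,1]$ with $T1=0$ and $TB=-\mathcal H\varrho$.

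For $x\in[0,1]$, define two functions of $t\in[0,1]$ by $z_1(x)=t-x$ and $z_2(x)=f(t-x)$. Translating (8) and expanding $B(t-x)$ gives
$$
z_2(x)=T(t^2)-2xT(t)-T|z_1(x)|-q_0\mathcal H|z_2(x)|. \tag{9}
$$

Define a real linear map $P:L^2[0,1]\to\mathbb C^m$ through Fourier coefficients by
$$
(Pz)_k=2i\,a_{2m}\{\hat z(k)/a_k-\hat z(k+m)/a_{k+m}\},\qquad1\le k\le m .
$$
Then $\|P\|\le4$ and $\|Pz_2(x)\|=2a_{2m}\sqrt m\,|\sin(\pi mx)|$. Identify $\mathbb C^m$ with $\mathbb R^{2m}$, and put $z_3(x)=G^TPz_2(x)$ for a standard normal vector $G$. We regard $z_3(x)$ as an element of the $L^2$ space of $G$, and this embedding of $\mathbb R^{2m}$ is isometric. Since
$$
E|z_3(x)|=(2/\pi)^{1/2}\|Pz_2(x)\|,
$$
the function $|\sin(\pi mx)|$ is obtained from $|z_3(x)|$ by a linear functional of norm $O(m^{\alpha+1/2})$.

Substitute (9) in the definition of $z_3$. The vector $z=(z_1,\epsilon z_2,\epsilon^2z_3)$ then solves an equation (5) whose operator is block triangular. Its diagonal is $(0,-q_0\mathcal H,0)$, and its other blocks have norm $O(\epsilon)$ uniformly in $m$. A sufficiently small fixed $\epsilon$ gives all three norm bounds.

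To reach finite dimension, let $\mathcal E$ be conditional expectation on finite partitions of the three spaces. Let $\bar z$ solve $\bar z=\mathcal E(b+xw+A|\bar z|)$. Then
$$
\|\bar z(x)-z(x)\|\le\|(I-\mathcal E)z(x)\|/(1-q_1).
$$
The curve $z([0,1])$ is compact, so the right-hand side is uniformly small for suitable partitions. In the orthonormal basis of normalized indicators, absolute values act coordinatewise. Replacing $\ell$ by $\mathcal E\ell$ gives the required finite equation.

Finally, on each linear piece the solution is $(I-AD)^{-1}(b+xw)$ for a diagonal sign matrix $D$. A coordinate can vanish on an interval only if $b$ belongs to one of finitely many hyperplanes. An arbitrarily small change in $b$ excludes this. ∎

### B.2. Proof of theorem 2, part (b)

Choose $\alpha<1$ with $s_\kappa<\alpha+1/2<s$, so that $q_0=\cot(\pi\alpha/2)<q$. Apply lemma 2 with $q_1\in(q_0,q)$ and with $m$ a power of 2. Append to $z$ the coordinates $m^{-1/2}\{x-k/(2m)\}$, $0\le k\le2m$, which keeps $\|w\|$ bounded.

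Take $\tau=cm^{-\alpha-1/2}$, where $c>0$ is independent of $m$ and so small that
$$
q_2:=q_1+2\tau\|w\|\|\ell\|<q .
$$
Fix $m$ large enough that $2m^{-s}\le\tau\le1/2$, and put
$$
L=\lceil\log(1/\eta)/(s\log m)\rceil .
$$
Constants below may depend on $m$ but not on $L$.

*Step 1: composition.* The Lipschitz function $\psi(x)=2\ell^T|z(x)|-1/2$ maps each interval $I_i=[i/m,(i+\frac12)/m]$, $0\le i<m$, onto a set containing $[0,1]$. For every word $(i_1,\ldots,i_{2L})$ we can therefore choose, working backwards, points $x_l\in I_{i_l}$ with $x_{l+1}=\psi(x_l)$.

Let $\Lambda\ge1$ be a Lipschitz constant of $\psi$ and put $k=\lceil2\log_mL\rceil$. The intervals $I_i$ are separated by $1/(2m)$. Hence, for any $t$ and any $l\le L$, the condition $|x_l-t|<\Lambda^{-k}/(4m)$ determines the $k$ symbols starting with $i_l$. It therefore holds for at most a fraction $L^{-2}$ of words.

Apply this observation to the finitely many zeros of the piecewise linear coordinates of $z$. For all but a fraction $O(1/L)$ of words,
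$$
\min_{l\le L}\ \min_j|z_j(x_l)|\ge L^{-C}. \tag{10}
$$
Call $(i_1,\ldots,i_L)$ *good* if it has an extension that satisfies (10), and fix one such extension for each good word. There are $\{1-o(1)\}m^L$ good words.

*Step 2: recording the word.* Let $H$ be an $m\times m$ Hadamard matrix and put $\zeta=\tau^L/L$. Let $Z$ consist of the blocks $\tau^lz(x_l)$, $l\le L$, followed by the $Lm$ *record coordinates* $\zeta H_{j,i_l}$. The blocks satisfy
$$
\tau^{l+1}z(x_{l+1})=\tau^{l+1}(b-w/2)+2\tau w\ell^T|\tau^lz(x_l)|+A|\tau^{l+1}z(x_{l+1})| .
$$
For each $j$, take the function that equals $H_{j,i}$ on $I_i$, is linear in the gaps and is constant beyond the first and last intervals. It is an affine combination of the absolute values of the appended coordinates. Each record coordinate is therefore affine in $|\tau^lz(x_l)|$, with coefficients $O(1/L)$.

It follows that $Z$ solves one equation of the form (5), common to all words, with input $x_1$. Its matrix $A_*$ is the sum of a matrix of norm at most $q_2$ that involves only the blocks and a matrix of norm $O(1/L)$ that feeds the records.

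*Step 3: symmetrization.* The matrix
$$
W_1=\frac12\begin{pmatrix}A_*+A_*^T&A_*-A_*^T\\A_*^T-A_*&-A_*-A_*^T\end{pmatrix}
$$
is symmetric. It sends $(f,f)$ to $(A_*f,-A_*f)$ and $(f,-f)$ to $(A_*^Tf,A_*^Tf)$, so its norm is $\|A_*\|$.

Put $z_*=(\zeta,Z,-Z)\in\mathbb R^n$, where $n=O(L)$. Let $a$ be the unit vector with equal positive entries on the $2Lm$ record coordinates of $z_*$ and zeros elsewhere. Define
$$
W=\operatorname{diag}(0,W_1)+q_0(e_1a^T+ae_1^T).
$$
Apart from the $O(1/L)$ terms, the two summands act on disjoint coordinates. Thus $\|W\|\le q_2+O(1/L)$. Neither $e_1^T|z_*|$ nor $a^T|z_*|$ depends on the word. Consequently
$$
z_*=b_*+x_1w_*+W|z_*| \tag{11}
$$
for fixed vectors $b_*$ and $w_*$. The norms of $z_*$, $w_*$ and $b_*$ are bounded.

*Step 4: the regression.* Let $\Sigma_*=(I-W)(I+W)^{-1}$. For large $L$, its eigenvalues lie in a fixed compact subset of $(\kappa^{-1/2},\kappa^{1/2})$. Fix $\delta>0$ such that $\delta\|z_*\|\le1/2$ for all words, and set
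$$
\lambda=\frac{2(1+x_1)}L,\qquad\beta_*=\frac\delta L z_*^+,
$$
$$
\theta_*=\frac\delta L(I+W)^{-1}(b_*-w_*),\qquad d=\mathbf1+\delta(I+W)^{-1}w_* .
$$
The identity $\Sigma_*z^+-z^-=(I+W)^{-1}(z-W|z|)$ and equation (11) give
$$
\theta_*+\frac\lambda2d-\Sigma_*\beta_*=\frac\lambda2\mathbf1-\frac\delta Lz_*^- . \tag{12}
$$

Take independent $V\sim N(0,\Sigma_*)$, $V^\circ\sim N(0,I_{n_0})$ and $\xi\sim N(0,1)$. Define
$$
X=\big(V+d\,\mathbf1^TV^\circ/n_0,\ V^\circ\big),\qquad Y=\theta_*^T\Sigma_*^{-1}V+(3/L)\mathbf1^TV^\circ+\xi .
$$
If $n_0$ is a sufficiently large constant multiple of $n$, then $\|d\|/\sqrt{n_0}$ is small and the eigenvalue condition holds. The signal variance is $O(1/L)$. Assumptions 1 and 2 are therefore satisfied, with $p=O(L)$.

Put $\beta^\circ=(3/L-\lambda/2-d^T\beta_*/n_0)\mathbf1$, whose entries are at least $1/(2L)$. The residual at $(\beta_*,\beta^\circ)$ has covariance $(\lambda/2)\mathbf1$ with $V^\circ$. Its covariance with the first $n$ predictors is the vector in (12), whose entries lie in $[0,\lambda/2]$ and equal $\lambda/2$ on the support of $\beta_*$. These are the optimality conditions, so $\tilde\beta(\lambda)=(\beta_*,\beta^\circ)$.

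For a good word and small $\eta$, (10) and (12) show that
$$
\mu(\lambda)\ge\tau^LL^{-C}\ge2^LL^{-C}m^{-s}\eta\ge2\eta .
$$
Different words give different signs on the record coordinates. Hence $M(\eta)\ge\frac12m^L\ge\frac12\eta^{-1/s}$. ∎

## Appendix C: Proof of theorem 3

We work along an arbitrary sequence of admissible distributions, which we may take to be centred. Write $\eta=\eta_N$ and $\mathbb G_Nf=N^{-1/2}\sum_i(f_i-Ef)$.

### C.1. Linearization

The sample covariance matrix of $(X,Y)$ has error $O_P\{(p/N)^{1/2}\}$ in operator norm. Also $\tilde\beta^T\Sigma\tilde\beta\le1$, and monotonicity of the subdifferential gives $(\hat r-r)^T(\hat\beta-\tilde\beta)\ge0$. It follows that
$$
\sup_\lambda\big(\|\hat\beta-\tilde\beta\|+\|\hat r-r\|\big)=O_P\{(p/N)^{1/2}\}=o_P(\eta).
$$
With probability tending to 1, two implications therefore hold for all $\lambda$. If $\hat\mu(\lambda)\ge\eta$, the sample and population signs agree and $\mu(\lambda)\ge\eta/2$. If $\mu(\lambda)\ge2\eta$, then $\hat\mu(\lambda)\ge\eta$. In particular, all the singleton intervals under consideration are correct.

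Suppose that the signs agree and that their support $S$ contains 1. Put $h=\Sigma_{SS}^{-1}e_1$, $U=h^TX$ and $\varepsilon=Y-X^T\tilde\beta(\lambda)$. Subtracting the optimality conditions on $S$ gives
$$
\hat\beta_1-\tilde\beta_1=\hat h^T\{\hat\theta-\theta-(\hat\Sigma-\Sigma)\tilde\beta\}=N^{-1/2}\mathbb G_N(U\varepsilon)+O_P(p/N),
$$
uniformly in $\lambda$.

For the standard error we use the following case of Adamczak *et al.* (2010), theorem 4.2. If $G_1,\ldots,G_N$ are independent standard normal vectors in $\mathbb R^n$, with $n\to\infty$ and $N/n^2\to\infty$, then
$$
\sup_{\|a\|=1}\Big|N^{-1}\sum_i(a^TG_i)^4-3\Big|\to0\quad\text{in probability}.
$$
By polarization, all mixed fourth moments of bounded linear forms in $(X,Y)$ converge uniformly. The errors in $\hat h$, $\hat\beta$ and the sample means are uniformly $o_P(1)$. Hence $N\widehat{\mathrm{se}}^2=\operatorname{var}(U\varepsilon)+o_P(1)$ uniformly.

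The variance $\operatorname{var}(U\varepsilon)=\|U\|^2\|\varepsilon\|^2+\{E(U\varepsilon)\}^2$ is bounded away from zero. Thus, uniformly over these penalties,
$$
\frac{\hat\beta_1-\tilde\beta_1}{\widehat{\mathrm{se}}}=\{1+o_P(1)\}\frac{\mathbb G_N(U\varepsilon)}{\operatorname{sd}(U\varepsilon)}+o_P(1). \tag{13}
$$

### C.2. The upper bound

We first show that $U/\|U\|$ is within distance $q$ of a space of dimension at most 2 that does not depend on $S$. Write $X_1/\|X_1\|=X^\perp+X^\parallel$, where $X^\parallel$ is its projection on all the other predictors. Kantorovich's inequality gives
$$
c:=\|X^\perp\|=\{\Sigma_{11}(\Sigma^{-1})_{11}\}^{-1/2}\ge2\sqrt\kappa/(1+\kappa).
$$
The claim is trivial if $c=1$. Otherwise, $U$ is proportional to $X^\perp+R$, where $R$ is the residual from projecting $X^\parallel$ on the predictors in $S\setminus\{1\}$. Put $t=c^2+\|R\|^2$. Since $E(RX^\parallel)=\|R\|^2$, the squared distance from $U/\|U\|$ to the span of $X^\perp$ and $X^\parallel$ is
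$$
\frac{(t-c^2)(1-t)}{t(1-c^2)}=\frac{1+c^2-t-c^2/t}{1-c^2}\le\frac{1-c}{1+c}\le q^2 .
$$

Next, the $\ell_1$-norm of $\tilde\beta(\lambda)$ is non-increasing. For $\lambda<\lambda'$, this gives
$$
E\{\varepsilon_\lambda(\varepsilon_{\lambda'}-\varepsilon_\lambda)\}=r(\lambda)^T\{\tilde\beta(\lambda)-\tilde\beta(\lambda')\}\ge\frac\lambda2\big\{\|\tilde\beta(\lambda)\|_1-\|\tilde\beta(\lambda')\|_1\big\}\ge0 .
$$
Hence $\|\varepsilon_{\lambda'}-\varepsilon_\lambda\|^2\le\|\varepsilon_{\lambda'}\|^2-\|\varepsilon_\lambda\|^2$. As $1\le\|\varepsilon_\lambda\|^2\le2$, the residuals have a $\delta$-net with at most $1+\delta^{-2}$ elements, for any fixed $\delta>0$. Let $\mathcal V$ be spanned by this net, $X^\perp$ and $X^\parallel$.

Rescale $U$ and $\varepsilon$ to unit variance, so that $\operatorname{sd}(U\varepsilon)\ge1$. If $U_0$ and $\varepsilon_0$ are their projections on $\mathcal V$, then
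$$
U\varepsilon=U_0\varepsilon_0+Q,\qquad Q=(U-U_0)\varepsilon_0+U(\varepsilon-\varepsilon_0).
$$
The dimension of $\mathcal V$ is bounded, so $\mathbb G_N(U_0\varepsilon_0)=O_P(1)$ uniformly. Since $U-U_0$ is independent of $\varepsilon_0$, we have $\operatorname{sd}(Q)\le q+2\delta$.

For a fixed sign vector, $U$ is fixed and $\tilde\beta$ is affine in $\lambda$. Thus $Q$ lies in a fixed space of Gaussian quadratic forms of dimension at most 2. Any such form $Q_0$ of unit variance satisfies Bernstein's inequality
$$
P(|\mathbb G_NQ_0|>t)\le2\exp\{-t^2/(2+3t/\sqrt N)\}.
$$
The supremum over the forms of unit variance in this space is at most $1+\delta$ times the maximum over a net whose size depends only on $\delta$.

For $s<s_\kappa$, theorem 2 leaves at most $C\eta^{-1/s}$ sign vectors. Since $\log(1/\eta)=O(\log N)$, a union bound gives, with probability tending to 1,
$$
\sup_{\mu(\lambda)\ge\eta/2}|\mathbb G_NQ|\le(q+2\delta)(1+2\delta)\{2\log(1/\eta)/s\}^{1/2}.
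$$
Take $\delta$ small and $s$ close to $s_\kappa$. Equation (13) then proves the first assertion.

### C.3. The lower bound

Use the distribution of Appendix B.2. Add independent standard normal predictors to reach dimension $p$, which is possible because $p/L\to\infty$. These predictors are inactive with slack $\lambda/2$, so every good word still gives a penalty with margin at least $2\eta$.

At such a penalty, the first predictor and all of $V^\circ$ are active. Projecting out $V^\circ$ shows that $U=h^TV$, where now $h=\{(\Sigma_*)_{SS}\}^{-1}e_1$ and $S$ is the set of positive coordinates of $z_*$.

Let $\phi$ have entries $\operatorname{sgn}(z_{*j})/(2Lm)^{1/2}$ on the record coordinates and zeros elsewhere. Since $H$ is a Hadamard matrix,
$$
\phi=L^{-1/2}\sum_{l=1}^L\phi_{l,i_l}
$$
for fixed orthonormal vectors $\phi_{l,i}$, all orthogonal to $a$ and $e_1$.

Delete from $W$ the $O(1/L)$ terms that link the records to the blocks, and call the resulting covariance matrix $\Sigma_0$. Then $\Sigma_0\phi_{l,i}=\phi_{l,i}$ and
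$$
\Sigma_0\{e_1+q_0(a+\phi)\}=e_1-q_0(a-\phi).
$$
The vector $a+\phi$ is supported in $S$, whereas $a-\phi$ vanishes on $S$. Therefore
$$
h=e_1+q_0a+q_0\phi+O(1/L),\qquad\|U\|^2=h_1=1+O(1/L).
$$
Also $\|\varepsilon-\xi\|=O(L^{-1/2})$, so $\operatorname{sd}(U\varepsilon)\to1$. These bounds are uniform over good words.

Only $O(L)$ variables occur in $U$ and $\varepsilon$. The operator norm bound for their sample covariance gives $\mathbb G_N(U\varepsilon)=\mathbb G_N(U\xi)+O_P(1)$ uniformly. The vector
$$
G=\Sigma_*^{-1/2}\sum_iV_i\xi_i\Big/\Big(\sum_i\xi_i^2\Big)^{1/2}
$$
is exactly standard normal. Since $\|\Sigma_*^{1/2}-\Sigma_0^{1/2}\|=O(1/L)$, equation (13) becomes
$$
\frac{\hat\beta_1-\tilde\beta_1}{\widehat{\mathrm{se}}}=\{1+o_P(1)\}\frac{q_0}{\sqrt L}\sum_{l=1}^L\phi_{l,i_l}^TG+O_P(1),
$$
uniformly over good words.

Choose each $i_l$ to maximize $\phi_{l,i}^TG$. The resulting word is uniformly distributed, so it is good with probability tending to 1. Let $b_m$ be the expected maximum of $m$ independent standard normal variables. By the law of large numbers, the statistic at the chosen penalty is $\{1+o_P(1)\}q_0b_m\sqrt L$, and
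$$
q_0b_m\sqrt L\ \ge\ q_0\,\frac{b_m}{(2\log m)^{1/2}}\left\{\frac{2\log(1/\eta)}s\right\}^{1/2}.
$$
We have $q_0\to q$ as $s\downarrow s_\kappa$, and $b_m/(2\log m)^{1/2}\to1$ as $m\to\infty$. Fix $s$ close enough to $s_\kappa$ and then $m$ large enough. The statistic exceeds $(1-\epsilon)K_N$ with probability tending to 1, which proves the second assertion. ∎
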